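# Graph Connectivity from O(n) Linear Measurements in Three Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Guha and McGregor showed that a spanning forest of an $n$-node graph can be recovered from one linear sketch of $O(n\log^3 n)$ bits. Nelson and Yu proved that no one-pass algorithm does better. We show that two of the three logarithmic factors disappear if the measurements may be taken in three adaptive rounds. For simple graphs, with failure probability $n^{-c}$ for any constant $c$, and with integer coefficients of $O(\log n)$ bits:

1. $O(n)$ measurements in three rounds yield a spanning forest, and so decide connectivity and bipartiteness.
2. $O(kn)$ measurements in three rounds yield a $k$-edge-connectivity certificate.

These give three-pass algorithms for dynamic graph streams that use $O(n\log n)$ and $O(kn\log n)$ bits, random seeds included. For $k\le n^{1-\Omega(1)}$, this is the number of bits needed to store the forest or certificate. No further passes can therefore reduce the space for computing them.

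## 1 Introduction

When edges are only inserted, a spanning forest can be maintained in $O(n\log n)$ bits. When they are also deleted, the standard tool is the sketch of Ahn, Guha and McGregor [1]. It finds a spanning forest in $O(n\log^3 n)$ bits and a $k$-edge-connectivity certificate in $O(kn\log^3 n)$ bits. The same paper considers *adaptive* sketches, in which each round of measurements may depend on the answers to earlier rounds. We show that with three rounds, deletions cost only a constant factor in space.

**One Round.** The spanning forest bound of [1] is optimal for one pass [12], and the dependence on the failure probability has also been determined [3, 12]. For certificates, Sawettamalya and Yu [13] use $O(n\log^2 n\cdot\max\{k,\log n\log k\})$ bits. They also record a one-pass lower bound of $\Omega(n\log^2 n\cdot\max\{k,\log n\})$ for $k\le n^{1-\Omega(1)}$. Our bounds lie below these lower bounds, so the additional passes are essential to the improvement.

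**Several Rounds.** Apers et al. [2] find a spanning forest with $O(n)$ cut queries, which are linear measurements. Their number of rounds grows with $n$. The usual way to save rounds is to give every node an $\ell_0$-sampler [9], but this already costs $\Theta(n\log^2 n)$ bits.

Holm et al. [8] show that if each node picks $t\ge C\log n$ random edges, then $O(n/t)$ edges remain between components in expectation. Storing such a sample again takes $\Omega(n\log^2 n)$ bits. We know of no earlier algorithm that uses $O(n\log n)$ bits and a constant number of passes.

**Ideas We Build On.** Jurdziński and Nowicki [10] link each node to its neighbor of largest degree, as part of a rule that makes every component at least as large as its maximum degree. We start from a randomized variant of that rule. Linking nodes to a random set of centers appears in [2]. Finishing with the sketch of [1] once few components remain is standard in the congested clique [5, 7, 10]. Lemma 3.3 is a weighted form of the sampling lemma of Karger, Klein and Tarjan [11]. Lemma 2.4 follows the level-based estimation of [4] and the two-round protocol in [9].

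### 1.1 Our Results and Roadmap

A *$k$-certificate* of $G$ is a subgraph with $O(kn)$ edges that contains at least $\min\{k,t\}$ edges of every cut of size $t$. In particular, it is $k$-edge-connected if and only if $G$ is. We obtain the following bounds, in bits, for simple graphs.

| Problem | One pass [1] | One pass, later work | Three passes, this paper |
|---|---|---|---|
| Spanning forest | $O(n\log^3 n)$ | tight [12] | $O(n\log n)$ |
| $k$-certificate | $O(kn\log^3 n)$ | $O(n\log^2 n\max\{k,\log n\log k\})$ [13] | $O(kn\log n)$ |

Section 2 presents the primitives, including a sampler that spends one measurement in its first round. Section 3.1 shows that two rounds recover $O(n)$ edges after which the remaining problem is small enough for one more round. This gives Theorem 3.1. Sections 3.2–3.4 treat $k$-edge-connectivity, bipartiteness and approximate minimum spanning trees. Section 4 discusses optimality.

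## 2 Computing with a Few Rounds of Measurements

Let $G=(V,E)$ be a simple graph on $n$ nodes, with neighborhoods $N(v)$ and degrees $d(v)$. A *measurement* is a sum $\sum_{e\in E}a_e$, where the integers $a_e$ are specified for all pairs $e$ and satisfy $|a_e|\le n^{O(1)}$. A round of measurements takes one pass over a dynamic stream and $O(\log n)$ bits per measurement. Only the final graph of the stream has to be simple. The input does not depend on the algorithm's random bits.

Logarithms are to base 2, and $n$ is sufficiently large. Fix a large integer constant $q$, on which hidden constants may depend. "With high probability" (w.h.p.) means with probability $1-O(n^{-q/2})$. We take union bounds over $O(n)$ such events, so any failure probability $n^{-c}$ is reached by choosing $q$ large enough. An algorithm that would exceed its stated budget stops and fails. All space bounds thus hold in the worst case.

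**Lemma 2.1 (Sparse recovery).** *Let $E'$ be a set of pairs fixed before a round. With $s+1$ measurements we can decide whether $|E\cap E'|\le s$, and if so list $E\cap E'$.*

*Proof.* Label the pairs by distinct nonzero residues modulo a prime $p=O(n^2)$. Measure $|E\cap E'|$ and the first $s$ power sums of the labels in $E\cap E'$. If the count is at most $s$, Newton's identities give the polynomial whose roots are these labels. □

The next lemma is Theorems 3.1 and 3.2 of [1], applied after contraction. The form with polynomially small error is in [12, Appendix A].

**Lemma 2.2 ([1]).** *Let $P_1,\dots,P_N$ be disjoint node sets fixed before a round. Form a multigraph from $G[\bigcup_i P_i]$ by contracting each $P_i$. Then $O(kN\log^2 n)$ measurements yield w.h.p. a set of at most $kN$ edges of $G$ that contains at least $\min\{k,t\}$ edges of every cut of size $t$ in this multigraph.*

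We also use a standard moment bound.

**Lemma 2.3.** *Let $X_1,\dots,X_m$, with $m\le n$, be $2q$-wise independent and satisfy $\|X_i\|_{2q}\le B$. Then $\|\sum_i(X_i-\mathbb EX_i)\|_{2q}=O(B\sqrt n)$. In particular, if $B\le\operatorname{polylog}n$, then w.h.p. the sum exceeds its mean by at most $n$.*

*Proof.* Expand the $2q$-th power. Only the $O(n^q)$ terms in which no index occurs exactly once have nonzero expectation. Each is at most $(2B)^{2q}$ by Hölder's inequality. Markov's inequality gives the last claim. □

**Randomness.** Random choices attached to nodes are fully independent and stored explicitly. Choices attached to pairs are read from disjoint bits of a hash function with $O(\log n)$-bit values. This function is $Cn$-wise independent for a large constant $C$, so a random polynomial stores it in $O(n\log n)$ bits. Any $2q$ random variables that each involve $O(n)$ pairs then have the same joint distribution as under full independence. This covers all our uses of Lemma 2.3. Lemma 3.3 uses a separate hash function.

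**Sampling a Neighbor in Two Rounds.** Fix a node $v$, a set $U\subseteq V$ and an integer $1\le L\le\lceil\log n\rceil$. Give each $u\in U$ an independent *level* $\lambda(u)\in\{0,\dots,L\}$ with $\Pr[\lambda(u)\ge i]=2^{-i}$. The levels are private to this instance of the sampler. The *priority* of $u$ is its level, with ties broken by independent uniform numbers that exist only in the analysis. The element of highest priority in any fixed nonempty set is uniformly distributed in that set.

**Lemma 2.4.** *Put $N=N(v)\cap U$ and $b=16q$, and suppose $|N|\le 2^L$. One measurement, with nonnegative coefficients below $2^{2bL}$, determines a set $B\subseteq U$, called the* bucket, *such that:*

1. *if $N\ne\emptyset$, then $B$ contains the element of $N$ of highest priority;*
2. *$\mathbb E|B\cap N|^{2q}=O(1)$.*

*Proof.* Choose independent uniform $\xi_u\in\{0,\dots,2^{bL}-1\}$ and measure
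$$Y=\sum_{u\in N}\xi_u\,2^{b(L-\lambda(u))}.$$
Let $\ell$ be the least integer in $[0,L]$ such that $2^{b(L-\ell)}$ divides $Y$. Put $B=\{u\in U:\lambda(u)\ge\ell\}$.

Assume $N\neq\emptyset$, and let $\lambda^*$ be the largest level in $N$. Every term of $Y$ is divisible by $2^{b(L-\lambda^*)}$. Hence $\ell\le\lambda^*$, which proves the first claim. Given the levels, $Y/2^{b(L-\lambda^*)}$ is uniform modulo $2^{bL}$. Hence $\Pr[\lambda^*-\ell\ge t]\le 2^{-bt}$ for all $t\ge0$.

Let $i_0=\lfloor\log|N|\rfloor$, and let $X_i$ count the elements of $N$ of level at least $i$. For $1\le t\le i_0$, the event $\ell=i_0-t$ requires $\lambda^*\le i_0-t/2$ or $\lambda^*-\ell\ge t/2$. Its probability is therefore at most
$$\pi_t=\exp(-2^{t/2-1})+2^{-bt/2}.$$
The variable $X_{i_0-t}$ is binomial with mean below $2^{t+1}$, so $\mathbb EX_{i_0-t}^{4q}=O(2^{4qt})$. By Cauchy–Schwarz,
$$\mathbb EX_\ell^{2q}\le \mathbb EX_{i_0}^{2q}+\sum_{t\ge1}\sqrt{\pi_t}\cdot O(2^{2qt})=O(1).\qquad\square$$

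In the next round, the edges from all nodes into their buckets can be recovered together by one application of Lemma 2.1. We call the element of $N$ of highest priority the *pointer* of the sampler.

## 3 Connectivity and Applications

### 3.1 Connectivity

For a node set $C$, write $\Delta(C)=\max_{v\in C}d(v)$.

**Basic Algorithm.** Order the nodes by degree. Link every node to its highest neighbor and also to a uniformly random neighbor. If $u$ is the highest node of a resulting component, then its random neighbor $w$ has $u$ as its highest neighbor. For a fixed such $w$, the choice has probability $1/d(u)$. Summing over $w$ gives $\mathbb E\sum_C\Delta(C)\le n$. As we will see, this means that a further sample of $O(n)$ edges leaves only $O(n)$ edges between components.

The difficulty is to do all of this in two rounds. The degrees are known only after round 1, and round 2 cannot afford a search for the highest neighbor of every node. We therefore carry out this search at only a few nodes, chosen in advance. A node of degree about $2^j$ draws its random neighbor from a set of density about $2^{-3j/4}$. Each member of that set may spend about $2^{2j/3}$ measurements on its search.

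**Sketch-Based Algorithm.** Put
$$J=\lceil5\log\log n\rceil,\qquad D=2^J,$$
$$p_j=2^{-\lfloor3j/4\rfloor},\qquad \sigma_j=2^{-\lfloor j/3\rfloor},\qquad s_j=\lceil8\cdot2^{2j/3}\rceil .$$
The *class* of a non-isolated node $v$ is $\min\{J,\lfloor\log d(v)\rfloor\}$. Nodes of class $J$ are *high*, and the other non-isolated nodes are *low*.

> **Algorithm LINK**
>
> 1. For $0\le j\le J$, put each node in $W_j$ independently with probability $p_j$. Let $R=W_J$.
> 2. **Round 1.** For every node $v$, measure $d(v)$ and run these independent samplers from Lemma 2.4:
>    - one with $U=R$ and $L=\lceil\log n\rceil$;
>    - for each $j<J$, one with $U=W_j$ and $L=J$;
>    - four with $U=V$ and $L=J$.
> 3. *Mark* each low node of class $j$ independently with probability $\sigma_j$.
> 4. **Round 2.**
>
>    (a) A high node selects its bucket for $R$. A low node of class $j$ selects its bucket for $W_j$ and its four buckets for $V$. Recover all edges from nodes into their selected buckets, using Lemma 2.1 with $s=O(n)$.
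>
>    (b) For each $j<J$ and each $w\in W_j$ of class at most $j$, perform a *search* $(w,j)$. It applies Lemma 2.1 with $s=s_j$ to the edges from $w$ to each of four lists:
>    - $A_1$, the neighbors of $w$ of class $j$;
>    - $A_2$, the marked nodes of $A_1$;
>    - $A_3$, the neighbors of $w$ of class greater than $j$;
>    - $A_4$, a sample of $A_3$ at rate $\sigma_j$, private to this search.
> 5. Return the set $F$ of all recovered edges.

*Figure 1: The LINK algorithm.*

The $J+4$ samplers with $L=J$ are read only when $d(v)<D$. In that case each has value below $2^{(2b+1)J}$. We place them in disjoint fields of a single measurement, whose coefficients have $O(J^2)=o(\log n)$ bits. Round 1 thus takes three measurements per node.

Order the non-isolated nodes by class, then with marked nodes above unmarked ones, then by index. Say that search $(w,j)$ *fails* if either of the following holds:

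- $|A_1|>s_j$ and $|A_2|\notin[1,s_j]$;
- $|A_3|>s_j$ and $|A_4|\notin[1,s_j]$.

**Lemma 3.1.** *Search $(w,j)$ fails with probability $O(2^{-j})$. If it does not fail, then $F$ joins $w$ to the highest node of $A_1$ when $A_1\ne\emptyset$, and to some node of $A_3$ when $A_3\neq\emptyset$.*

*Proof.* The second claim is immediate, since marked nodes lie above unmarked nodes of the same class. For the first, suppose $|A_1|>s_j$. As $d(w)<2^{j+1}$, the mean of $|A_2|$ lies between $s_j\sigma_j\ge8\cdot2^{j/3}$ and $2^{j+1}\sigma_j\le s_j/2$. By the Chernoff bound, $|A_2|\notin[1,s_j]$ has probability at most $\exp(-8\cdot2^{j/3})+\exp(-s_j/6)=O(2^{-j})$. The same argument applies to $A_3$ and $A_4$. □

Call a component of a spanning subgraph *anchored* if it meets $R$.

**Lemma 3.2.** *LINK uses two rounds and $O(n)$ measurements, and returns $O(n)$ edges. W.h.p.:*

1. *$|R|\le n/\log^2n$;*
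2. *every high node lies in an anchored component of $(V,F)$;*
3. *$\sum_C\Delta(C)=O(n)$, where $C$ ranges over the unanchored components of $(V,F)$.*

*Proof.* We first check the budget. Given the sets $W_j$, Lemmas 2.4 and 2.3 show that the selected buckets contain $O(n)$ edges w.h.p. Step 4(a) then succeeds, and $F$ contains the edge to the pointer of every selected sampler that has one. Step 4(b) uses $O(\sum_js_j|W_j|)$ measurements. This has mean $O(n\sum_j2^{-j/12})=O(n)$, and each node contributes $O(D)$ independently. So it is $O(n)$ w.h.p.

Item 1 follows from the Chernoff bound, since $p_J\le2\log^{-15/4}n$. A high node has no neighbor in $R$ with probability at most $e^{-p_JD}\le\exp(-\log^{5/4}n)$. This gives item 2. It remains to prove item 3.

*A necessary condition for being highest.* Let $u$ be a low node of class $j$. Let $N'(u)$ be its set of low neighbors, and put $\rho=|N'(u)|/d(u)$. Let $a(u)$ be the element of $N'(u)\cap W_j$ of highest priority in the sampler of $u$ for $W_j$, if that set is nonempty. For a non-isolated node $w$, let $\tau(w)$ be its highest neighbor.

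Let $\mathcal B_u$ be the event that all four pointers of $u$ for $U=V$ are low and that one of the following holds:

- (i) $N'(u)\cap W_j=\emptyset$;
- (ii) $a(u)$ has class at most $j$, and search $(a(u),j)$ fails;
- (iii) $\tau(a(u))=u$.

Assume that step 4(a) succeeds and item 2 holds. We claim that if $u$ is the highest node of an unanchored component $C$, then $\mathcal B_u$ occurs.

All nodes of $C$ are low, so all pointers of $u$ in its selected samplers are low. Suppose (i) is false. Then the pointer for $W_j$ exists and is low, so it equals $w=a(u)$. Since $w\in C$, its class is at most $j$, and search $(w,j)$ is performed. Suppose (ii) is also false. By Lemma 3.1, $A_3$ is empty, since otherwise $C$ would contain a node of class above $j$. Hence $\tau(w)$ is the highest node of $A_1$, and it belongs to $C$. As $u\in A_1$ and $u$ is highest in $C$, we get $\tau(w)=u$. This proves the claim.

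The highest node $u$ of $C$ satisfies $\Delta(C)\le2d(u)$, and isolated nodes contribute nothing. Therefore
$$\sum_C\Delta(C)\le2Z,\qquad\text{where } Z=\sum_{u\text{ low}}d(u)\,\mathbf 1[\mathcal B_u].$$

*The mean of $Z$.* The four pointers are all low with probability $\rho^4$, independently of (i)–(iii). We may assume $\rho>0$. Recall that $2^j\le d(u)<2^{j+1}$.

Event (i) has probability at most $\exp(-\rho2^{j/4})$. Since $x^4e^{-x}$ is bounded for $x\ge 0$, we have $\rho^4\exp(-\rho2^{j/4})=O(2^{-j})$.

The node $a(u)$ is independent of the marks and of the private samples in step 4(b). So (ii) has probability $O(2^{-j})$ by Lemma 3.1.

By symmetry, $\Pr[a(u)=w]\le1/(\rho\, d(u))$ for each $w\in N'(u)$. The function $\tau$ is independent of $a(u)$. Combining the three cases,
$$d(u)\Pr[\mathcal B_u]\le O(1)+\sum_{w}\Pr[\tau(w)=u].$$
Each $w$ has only one highest neighbor, so summing over $u$ gives $\mathbb EZ=O(n)$.

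*Concentration.* Let $G_{\rm low}$ be the subgraph induced by the low nodes. Its degrees are below $D$. The event $\mathcal B_u$ is determined by:

- the private priorities of $u$;
- the membership in $W_j$, and the private search samples, of the nodes $w\in N'(u)$;
- the marks of the class-$j$ neighbors of those nodes $w$.

All of these belong to nodes within distance two of $u$ in $G_{\rm low}$. Color the low nodes with $D^4$ colors so that nodes of equal color are at distance more than four in $G_{\rm low}$. Within one color, the terms of $Z$ depend on disjoint random choices and lie in $[0,D]$. Lemma 2.3 and the triangle inequality give $\|Z-\mathbb EZ\|_{2q}=O(D^5\sqrt n)$. Thus $Z=O(n)$ w.h.p. □

**The Remaining Edges.** An edge of $G$ is *open* for a subgraph $H$ if its ends lie in different components of $H$ and at least one of these components is unanchored.

**Lemma 3.3.** *Fix $F$, $R$, weights $w_e\ge1$ and a number $M\ge1$. Suppose each unanchored component $C$ of $(V,F)$ has a number $M_C\in[0,M]$ such that $w_e\le M_C$ for every edge $e$ with an end in $C$. Let $T\ge2\sum_CM_C$ be an integer. Let $S$ contain each edge $e$ with probability $1/w_e$, $T$-wise independently. Then, except with probability $e^{-T/(8M)}$, at most $T$ edges are open for $F\cup S$.*

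*Proof.* Contract each unanchored component of $F$ to a node. Contract all anchored components to one further node $\bot$. Scan the edges of $G$ in a fixed order while growing a forest on these nodes. If an edge joins two different trees, *inspect* it, and add it to the forest if it is in $S$.

An edge that is not inspected has its ends connected in $F\cup S$, or has both ends in anchored components of $F\cup S$. So every open edge is inspected.

Root each tree of the final forest, at $\bot$ when the tree contains it. Charge each forest edge to its child end, which is an unanchored component. This shows that the forest has weight at most $\sum_CM_C\le T/2$.

For $t\le T$, let $Y_t=w_e\mathbf 1[e\in S]$ if the $t$-th inspected edge is $e$. Let $Y_t=1$ if there is no $t$-th inspection. The first $T$ inspections form a decision tree of depth $T$, so they are distributed as under full independence. Hence $Y_t\in[0,M]$ has conditional mean 1 given the past. The Chernoff bound for such sequences gives $\Pr[\sum_tY_t\le T/2]\le e^{-T/(8M)}$. If more than $T$ edges are inspected, then $\sum_tY_t$ is at most the weight of the forest, and hence at most $T/2$. □

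> **Algorithm THREE-ROUND-FOREST**
>
> 1. **Rounds 1 and 2.** Run LINK to obtain $F$ and $R$.
> 2. **Round 2, in parallel.** For $e=uv$, let $w_e$ be the least power of two that is at least $\max\{1,\min\{d(u),d(v)\}\}$. Sample each pair with probability $1/w_e$, using a new $O(n)$-wise independent hash function. Recover the set $S$ of sampled edges by Lemma 2.1 with $s=O(n)$. Put $H=F\cup S$.
> 3. **Round 3.** Recover all edges that are open for $H$ by Lemma 2.1 with $s=O(n)$. Apply Lemma 2.2 with $k=1$ to the anchored components of $H$.
> 4. Output a spanning forest of the union of all recovered edges.

*Figure 2: The THREE-ROUND-FOREST algorithm.*

**Theorem 3.1.** *For every constant $c$, there is a three-round sketch with $O(n)$ measurements that returns a spanning forest of a simple graph with probability at least $1-n^{-c}$. It gives a polynomial-time, three-pass algorithm for dynamic streams that uses $O(n\log n)$ bits, including its random bits.*

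*Proof.* Assign each edge to an end of smaller degree. The number of sampled edges assigned to $v$ is a sum of independent indicators with total mean at most 1, so it has bounded moments. By Lemma 2.3, $|S|=O(n)$ w.h.p.

Condition on an outcome of LINK that satisfies Lemma 3.2. This does not affect the distribution of $S$, because the degrees are determined by $G$. Apply Lemma 3.3 with $M_C=2\Delta(C)$, $M=2D$ and $T$ a sufficiently large multiple of $n$. W.h.p. at most $T$ edges are open, and round 3 recovers them all. There are at most $|R|\le n/\log^2n$ anchored components, so Lemma 2.2 needs $O(n)$ measurements.

Every edge of $G$ lies inside a component of $H$, or is open, or joins two anchored components. In each case its ends are connected by recovered edges.

The algorithm stores the measurements, seeds, node choices, degrees, bucket thresholds, recovered edges and component labels. These occupy $O(n)$ words of $O(\log n)$ bits. Every coefficient can be computed from them, and all decoding takes polynomial time in the same space. □

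### 3.2 k-Edge-Connectivity

Removing $k$ spanning forests one after another would take $3k$ rounds. Instead we run the first two rounds on $\Theta(k)$ random subgraphs in parallel and share the third.

Let $k<n$, and let $K$ be the power of two with $8k\le K<16k$. Give each pair a uniform color in $[K]$. Let $G_i$ be the subgraph of color $i$, with degrees $d_i(v)$. In rounds 1 and 2, run LINK on every $G_i$ with one common set $R$, obtaining $F_1,\dots,F_K$. Round 1 also reveals $d(v)=\sum_id_i(v)$.

For $e=uv$, now let $w_e$ be the least power of two that is at least $\max\{K,\min\{d(u),d(v)\}\}$. Draw $h(e)$ uniformly from $[w_e]$, using a new $O(Kn)$-wise independent hash function. In round 2, recover
$$S_i=\{e\in E:h(e)=i\}\qquad\text{for each } i\in[K].$$
As in Theorem 3.1, each $S_i$ has $O(n)$ edges w.h.p. Put $H_i=F_i\cup S_i$ and $H=\bigcup_iH_i$. *Each edge belongs to at most two of the graphs $H_i$.*

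**Lemma 3.4.** *For each $i$, w.h.p. only $O(Kn)$ edges of $G$ are open for $H_i$.*

*Proof.* We first show that w.h.p.
$$\sum_v\big(d(v)-2Kd_i(v)\big)^+=O(Kn).\tag{1}$$
Split the edges at $v$ according to whether the other end has a larger or a smaller index. Since $(x+y)^+\le x^++y^+$, it suffices to bound the sum for each kind separately. For one kind, different nodes use disjoint sets of edges.

Suppose $v$ has $m$ edges of that kind. Its term is at most $m$, and it is nonzero with probability at most $e^{-m/(8K)}$. After division by $K$ it therefore has bounded moments, and Lemma 2.3 gives (1).

By the Chernoff bound, w.h.p. every node with $d(v)\ge2KD$ also has $d_i(v)\ge D$. Condition on this, on (1), and on the conclusions of Lemma 3.2 for $G_i$.

For an unanchored component $C$ of $F_i$, put $M_C=2\max\{K,\Delta(C)\}$, where $\Delta$ refers to degrees in $G$. Then $M_C\le4KD$, and
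$$\Delta(C)\le2K\max_{v\in C}d_i(v)+\sum_{v\in C}\big(d(v)-2Kd_i(v)\big)^+.$$
Hence $\sum_CM_C=O(Kn)$. The set $S_i$ is independent of the conditioning. Apply Lemma 3.3 with $M=4KD$ and $T$ a sufficiently large multiple of $Kn$. □

We need three definitions.

- An edge of $G$ is *hard* if it is open for at least $K/4$ of the graphs $H_i$. By Lemma 3.4, there are $O(Kn)$ hard edges.
- A node is *heavy* if it lies in an anchored component of more than $K/2$ of the graphs $H_i$. Every node of $R$ is heavy.
- A *block* is a maximal set of nodes that no cut with fewer than $k$ edges of $H$ separates. The blocks partition $V$. A block is *heavy* if it contains a heavy node.

**Lemma 3.5.** *An edge that is not hard either lies inside a block or has two heavy ends. There are at most $2|R|$ heavy blocks.*

*Proof.* Let $uv$ be an edge that is not hard. It is non-open for more than $3K/4$ indices. If $u$ and $v$ are connected in at least $K/4\ge2k$ of the graphs $H_i$, then every cut between them has at least $k$ edges of $H$. Otherwise both ends lie in anchored components for more than $K/2$ indices, and so both are heavy.

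The same counting shows that a set containing a heavy node and avoiding $R$ has more than $K/4\ge2k$ edges of $H$ leaving it.

Choose one heavy node from each heavy block as a terminal. The Gomory–Hu theorem [6] gives a tree on the terminals and a partition of $V$ into bags, one containing each terminal. For each tree edge, the union of the bags on one side is a minimum cut in $H$ between the ends of that edge. These cuts have fewer than $k$ edges, so they split no block. Thus each heavy block lies in the bag of its terminal.

If the block of a terminal avoids $R$, then so does its bag, and more than $2k$ edges leave the bag. Each of these crosses the cut of a tree edge incident to that terminal. The terminal therefore has tree degree at least three. Fewer than half the nodes of a tree have degree at least three, so at least half the heavy blocks meet $R$. □

In round 3, recover the hard edges by Lemma 2.1, and apply Lemma 2.2 to the heavy blocks. Output these edges together with $H$.

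**Theorem 3.2.** *For every constant $c$ and every $1\le k<n$, there is a three-round sketch with $O(kn)$ measurements that returns a $k$-certificate of a simple graph with probability at least $1-n^{-c}$. It gives a polynomial-time, three-pass algorithm for dynamic streams that uses $O(kn\log n)$ bits, including its random bits.*

*Proof.* Rounds 1 and 2 use $O(Kn)$ measurements. Round 3 uses $O(Kn+k|R|\log^2n)=O(kn)$, by Lemmas 3.4 and 3.5. The component labels of the $H_i$ take $O(Kn)$ words and determine which pairs count as hard. The blocks are found by maximum flow computations in $H$. The output has $O(kn)$ edges.

Consider a cut crossed by fewer than $k$ output edges. It splits no block. By Lemma 3.5, every edge of $G$ across it is hard or joins two heavy blocks. All hard edges are in the output. The cut induces a cut of the multigraph on the heavy blocks, and fewer than $k$ edges of that cut were returned. By Lemma 2.2, all of its edges were returned. So the output contains the entire cut. □

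### 3.3 Bipartiteness

The bipartite double cover of $G$ is a simple graph on $2n$ nodes, and each of its measurements is a measurement of $G$. It has twice as many components as $G$ exactly when $G$ is bipartite [1, Lemma 3.3]. We apply Theorem 3.1 to both graphs in parallel.

**Theorem 3.3.** *Bipartiteness of a simple graph can be decided with probability $1-n^{-c}$ in three passes and $O(n\log n)$ bits.*

### 3.4 Approximate Minimum Spanning Trees

Suppose each edge is inserted and deleted together with its weight, which lies in $[1,W]$ for some $W\geq 2$. Let $0<\epsilon\le1$ satisfy $\epsilon^{-1}\log W\le n$. As in [1], consider the subgraphs of edges of weight at most $(1+\epsilon)^i$, for $0\le i\le\lceil\log_{1+\epsilon}W\rceil$. Compute a spanning forest $T_i$ of each, in parallel.

Give each recovered edge the weight $(1+\epsilon)^i$, for the least $i$ such that $T_i$ contains it. This is at least its true weight. At every threshold, the recovered graph has the same components as $G$ with its weights rounded up to powers of $1+\epsilon$. By Kruskal's algorithm, the two graphs have minimum spanning forests of equal weight.

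**Theorem 3.4.** *Under these assumptions, a $(1+\epsilon)$-approximate minimum spanning forest of a simple graph can be found with probability $1-n^{-c}$ in three passes and $O(\epsilon^{-1}n\log n\log W)$ bits.*

## 4 A Discussion about Optimality

The usual counting argument shows that the space in Theorems 3.1 and 3.2 cannot be reduced by taking more passes.

**Proposition 4.1.** *Let $k\le n/4$. An algorithm that produces a $k$-certificate from its final memory state with probability at least $2/3$ needs $\Omega(kn\log(n/k))$ bits, whatever its number of passes. Producing a spanning forest needs $\Omega(n\log n)$ bits.*

*Proof.* Consider the bipartite graphs on a fixed balanced bipartition in which each of the $\lfloor n/2\rfloor$ left nodes has degree exactly $k$. There are at least $(n/2k)^{k\lfloor n/2\rfloor}$ of them. Each is its own only $k$-certificate, and for $k=1$ its own only spanning forest. Some fixing of the random bits succeeds on two thirds of them. These graphs must lead to distinct memory states. □

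One pass cannot achieve $O(n\log n)$ bits for a spanning forest [12], and three passes can. Whether two passes suffice remains open. We do not claim that Theorems 3.3 and 3.4 are optimal. We have also not optimized update time, which is polynomial rather than polylogarithmic with the hash functions used here.
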